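\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\bk}{\bar\kappa}

\title{Minimax complexity of zeroth-order methods for noisy H\"older-gradient functions:
the exponential cost of noise is additive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many inexact function values are needed to find an $\eps$-stationary point of a non-convex function on $\R^n$ with $\nu$-H\"older gradient, $\nu\in(0,1]$. The error in the values is an arbitrary fixed function bounded by $\delta$. Let $L_\nu$ be the H\"older constant and $\Delta$ the initial gap, and put $\delta_*=\eps^{1+1/\nu}L_\nu^{-1/\nu}$, $T=\Delta/\delta_*$ and $\kappa=n\delta^2/\delta_*^2$. For $\delta$ up to a constant fraction of $\delta_*$, the randomized minimax complexity is of order
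\[
T\big(n+n\kappa+e^{\Theta(\kappa)}\big).
\]
The upper bound holds in every dimension and the lower bound for $n\gtrsim\log^2T$. This improves both the complexity and the admissible noise in the main theorem of Shibaev, Dvurechensky and Gasnikov to their optimal orders. The exponential term is not multiplied by the dimension. As a result, noise beyond the level $\delta_*/\sqrt n$, at which Gaussian smoothing loses control of its bias, initially costs only the factor $\kappa$. The method takes finite differences around points drawn from an exponentially tilted Gaussian distribution. The lower bound uses a chain of hidden directions arranged on dyadic scales.

\medskip\noindent\textbf{Keywords:} zeroth-order optimization $\cdot$ non-convex problem $\cdot$ H\"older gradient $\cdot$ inexact oracle $\cdot$ lower bounds
\end{abstract}

\section{Introduction}

When an objective is computed by a simulator, or by solving an inner optimization problem, an optimization method often has nothing to work with except approximate function values. The error in these values is usually systematic: a second call at the same point returns the same wrong number, so averaging does not remove it. It can be reduced by refining the simulation, but then each call is more expensive. To choose the precision sensibly, one needs to know how the number of calls depends on the size of the error.

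We study this dependence for non-convex $f:\R^n\to\R$ whose gradient is H\"older continuous with exponent $\nu\in(0,1]$ and constant $L_\nu$. The values are known up to an error $\delta$, the initial gap is at most $\Delta$, and the goal is a point $\hat x$ with $\E\|\nabla f(\hat x)\|^2\le\eps^2$. All bounds are expressed through
\begin{equation}\label{eq:params}
\delta_*=\frac{\eps^{1+1/\nu}}{L_\nu^{1/\nu}},\qquad
T=\frac{\Delta}{\delta_*},\qquad
\kappa=\frac{n\delta^2}{\delta_*^2}.
\end{equation}
Up to constants, $\delta_*$ is the decrease guaranteed by one exact gradient step, and $T$ is the number of steps of gradient descent.

\textbf{Related works.}
Nesterov and Spokoiny \cite{NS} used Gaussian smoothing to obtain the bound $O(nT)$ for $\nu=1$ and exact values. Shibaev, Dvurechensky and Gasnikov \cite{SDG} extended this approach to our setting. For fixed $L_\nu$ and $\Delta$, and with their $\eps_{\nabla f}$ written as $\eps^2$, their Theorem~1 gives
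\begin{equation}\label{eq:old}
N=O\Big(n^{2+\frac{1-\nu}{2\nu}}\,\eps^{-\frac2\nu}\Big)\quad\text{calls, provided that}\quad
\delta=O\Big(\eps^{\frac{3+\nu}{2\nu}}\,n^{-\frac{3+7\nu}{4\nu}}\Big).
\end{equation}
For $\nu=1$ they reduce the number of calls to $O(n\eps^{-2})$. Also for $\nu=1$, the error bounds for coordinate differences in \cite{BCCS} give $O(nT)$ calls when $\delta\lesssim\delta_*/n$. Jin, Liu, Ge and Jordan \cite{JLGJ} considered second-order stationary points under the same kind of noise. They found, up to logarithms, the largest noise compatible with polynomially many calls. Admissible noise in convex problems is studied in \cite{RL,Loginov}.

For exact gradients and $\nu=1$, the lower bound $\Omega(T)$ is due to Carmon, Duchi, Hinder and Sidford \cite{CDHS}. The recent paper \cite{GD7} proves the rate $\Omega(\eps^{-1-1/\nu})$ for randomized first-order methods already when $n\ge4+3/\nu$. For exact function values, Xia and Yuan \cite{XY} proved the randomized lower bound $\Omega(nT)$ when $\nu=1$ and $n\gtrsim T\log T$; see \cite{PTJ} for deterministic methods. Joint lower bounds in dimension and accuracy for stochastic zeroth-order oracles are given in \cite{XY} and, with queries confined to a ball, in \cite{Zhang}.

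\textbf{Our contributions.}
Let $N^*$ be the least number of calls with which a randomized method can solve the problem. With constants $c,C>0$ depending only on $\nu$, we prove for $\delta\le c\delta_*$ and $T\ge C$ that
\begin{equation}\label{eq:main}
c\,T\big(n+n\kappa+e^{c\kappa}\big)\;\le\;N^*\;\le\;C\,T\big(n+n\kappa+e^{C\kappa}\big).
\end{equation}
The upper bound (Theorem~\ref{th:upper}) holds for all $n$, and the lower bound (Theorem~\ref{th:lower}) for $n\ge C\log^2T$. There are three regimes.
\begin{enumerate}
\item For $\kappa\le1$, the bound \eqref{eq:old} is replaced by
\[
N=O\Big(n\,\eps^{-\frac{1+\nu}{\nu}}\Big)\quad\text{calls, provided that}\quad
\delta\le c\,\eps^{\frac{1+\nu}{\nu}}\,n^{-\frac12}.
\]
This number of calls is optimal even for $\delta=0$, and it cannot be attained with noise of larger order. In particular, the exact-value bound of \cite{XY} extends to every $\nu\in(0,1]$ and to dimensions polylogarithmic in $T$.
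\item For $1\le\kappa\le c\log n$, the complexity is $\Theta(n\kappa T)$. Thus noise of size $c\delta_*\sqrt{(\log n)/n}$ costs a factor of order $\log n$, and no power of $n$.
\item For $\kappa\ge C\log n$, the complexity is $Te^{\Theta(\kappa)}$.
\end{enumerate}

For $\kappa\le1$ the upper bound needs only central differences and concentration of measure, as in \cite{Shamir}. The main algorithmic point is that for larger $\kappa$ the exponential term is added to $n$. We spend $e^{O(\kappa)}$ calls on choosing base points at which the bias caused by the noise nearly averages out. We then spend $O(n\kappa)$ calls on finite differences at those points. The base points are selected by exponential weights on Gaussian samples. Such weights have been used to approximate proximal maps \cite{TFHO} and in sharpness-aware training \cite{GL}.

The lower bound uses the gates and the soft projection of \cite{CDHS}, and charges queries stage by stage as in \cite{XY}. The chain of \cite{CDHS} is not suitable for $\nu<1$, since its H\"older constant grows with its length. We replace it by a chain on $O(\log T)$ scales. The scaling is suggested by Whitney's function that is non-constant on an arc of critical points \cite{Whitney}.

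Section~\ref{sec:prelim} fixes the setting and states the properties of the tilted distribution. Section~\ref{sec:upper} analyzes the method, and Section~\ref{sec:lower} proves the lower bound. The technical proofs and the external results are collected in the Appendix.

\section{Gaussian smoothing, tilting, zeroth-order oracle}\label{sec:prelim}

\subsection{Definitions}

We use the standard Euclidean norm on $\R^n$. The norms $\la Bx,x\ra^{1/2}$ of \cite{SDG} reduce to it by a linear change of variables. The assumptions are those of \cite{SDG} with $\nu>0$.

\begin{assumption}\label{as:oracle}
A call at $x$ returns $\tilde f(x)$, where $\tilde f$ is a Borel function, fixed before the method starts, with $|\tilde f(x)-f(x)|\le\delta$ for all $x\in\R^n$.
\end{assumption}

\begin{assumption}\label{as:holder}
The function $f$ is differentiable, $f(x_0)-\inf f\le\Delta$, and
\[
\|\nabla f(y)-\nabla f(x)\|\le L_\nu\|y-x\|^\nu\qquad\text{for all }x,y\in\R^n.
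\]
\end{assumption}

A method knows $x_0,n,\nu,L_\nu,\Delta,\delta,\eps$. Its queries and its output $\hat x$ are arbitrary measurable functions of a random seed and of the earlier answers.

\begin{definition}
The complexity $N^*$ is the least $N$ for which some method with at most $N$ calls guarantees $\E\|\nabla f(\hat x)\|^2\le\eps^2$ for all pairs $(f,\tilde f)$ satisfying Assumptions~\ref{as:oracle} and~\ref{as:holder}.
\end{definition}

We may take $x_0=0$. Replacing $f$ by $A\ell f(\cdot/\ell)$, and $\tilde f$ likewise, multiplies $\eps$ by $A$, $L_\nu$ by $A\ell^{-\nu}$, and each of $\Delta,\delta,\delta_*$ by $A\ell$. It does not change $T$, $\kappa$ or $N^*$. Hence in each proof we may give $L_\nu$ and $\eps$ any convenient positive values.

In the rest of this section and in Section~\ref{sec:upper} we take $L_\nu=1$ and write $\bk=n\delta^2$. In Lemmas~\ref{lem:smooth}--\ref{lem:est} the letter $C$ denotes absolute constants. Let $\gamma=\mathcal N(0,I_n/n)$, which corresponds to the smoothing parameter $\mu=n^{-1/2}$. For $u\sim\gamma$ define
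\[
f_\mu(y)=\E f(y+u),\qquad F(y)=\E\tilde f(y+u),\qquad
g(y,u)=\frac n2\big(\tilde f(y+u)-\tilde f(y-u)\big)u.
\]
The function $F$ is smooth, and $\nabla F(y)=n\E[\tilde f(y+u)u]=\E g(y,u)$.

\begin{definition}
For a point $x$ and $\tau\in[0,1/20]$, the tilted distribution $P_\tau$ and the tilted gradient $g_\tau$ are given by
\[
\frac{dP_\tau}{d\gamma}(z)=w_\tau(z)=\frac{e^{n\tau F(x+z)}}{\E_{u\sim\gamma}e^{n\tau F(x+u)}},
\qquad g_\tau=\E_{z\sim P_\tau}\nabla F(x+z).
\]
\end{definition}

Since $F(x+z)\le\|z\|^2/2+O(1+\|z\|)$, the denominator is finite and $P_\tau$ has Gaussian tails.

\subsection{Basic results}

The first lemma collects standard properties of smoothing. Its gradient bounds are those of \cite[Lemma~1]{SDG}.

\begin{lemma}\label{lem:smooth}
Let $H(y)=1+\|\nabla f(y)\|$. For every $y$,
\begin{gather}
|F(y)-f_\mu(y)|\le\delta,\qquad \|\nabla f_\mu(y)-\nabla f(y)\|\le1,\qquad
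\|\nabla F(y)-\nabla f(y)\|\le1+\sqrt{\bk},\label{eq:bias}\\
\E|\tilde f(y+u)-F(y)|^2\le\frac Cn\big(\bk+H(y)^2\big),\qquad
\E\|g(y,u)\|^2\le Cn\big(\bk+H(y)^2\big).\label{eq:var}
\end{gather}
\end{lemma}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

The term $\sqrt{\bk}=\delta\sqrt n$ in \eqref{eq:bias} is what restricts ordinary smoothing to $\kappa=O(1)$. The next lemma shows that the tilted gradient has a bias bound with no dimension in it.

\begin{lemma}\label{lem:tilt}
Let $G=\|\nabla f(x)\|$, $\delta\le1$, $0<\tau\le1/20$ and $\tau G\le1$. Then
\[
\|g_\tau-\nabla f(x)\|\le16+\sqrt{8\delta/\tau},\qquad
\E_{P_\tau}\|z\|^2\le16,\qquad
\E_\gamma w_\tau^4\le e^{8n\tau\delta+60n\tau^2(G+2)^2}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

The proof rests on the identity $g_\tau=\tau^{-1}\E_{P_\tau}z$. It matters which side of this identity is sampled. For $\tau\le\delta$, the vector $z/\tau$ has length of order $1/\tau\ge\sqrt{n/\bk}$. In contrast, $\nabla F(x+z)$ is within $2+\sqrt{\bk}+\|z\|$ of $\nabla f(x)$. By averaging the latter we can work with a pool of points $z$ whose size depends on $\bk$ only.

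\section{Convergence rate analysis}\label{sec:upper}

Let $\delta\le1/200$ and let $C_1$ be a large absolute constant. The appropriate tilt depends on the unknown gradient norm, so we try several. Put
\[
\mathcal S=\{0\}\cup\{4^{-l}\delta:\ l=0,1,\dots,\ 4^l\le\bk\},\qquad
M=\big\lceil e^{C_1(1+\bk)}\big\rceil,\qquad
b_\tau=\big\lceil C_1n(1+n\delta\tau)\big\rceil.
\]
One iteration, started at $x=x_k$, uses fresh randomness and has three steps.
\begin{enumerate}
\item Draw $z_1,\dots,z_M\sim\gamma$ independently. For each $i$, let $\hat F_i$ be the average of $\tilde f(x+z_i+u)$ over $M^2$ independent vectors $u\sim\gamma$.
\item For each $\tau\in\mathcal S$, put $p_i=e^{n\tau\hat F_i}/\sum_je^{n\tau\hat F_j}$. Let $\hat g_\tau$ be the average of $g(x+z_I,u)$ over $b_\tau$ independent pairs $(I,u)\sim p\otimes\gamma$.
\item Let $x_{k+1}$ be a point with the smallest value of $\tilde f$ among $x$ and $x-\hat g_\tau$, $\tau\in\mathcal S$.
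\end{enumerate}
We have $|\mathcal S|\le2+\bk$ and $\sum_{\tau\in\mathcal S}n\delta\tau\le4\bk/3$. So the number of calls in one iteration is
\begin{equation}\label{eq:cost}
M^3+2\sum_{\tau\in\mathcal S}b_\tau+|\mathcal S|+1=O\big(n+n\bk+e^{3C_1\bk}\big).
\end{equation}

\begin{lemma}\label{lem:est}
If $C_1$ is large enough and $G=\|\nabla f(x)\|\ge100$, then for some $\tau\in\mathcal S$
\[
\Prob\big(\|\hat g_\tau-\nabla f(x)\|\le G/2\big)\ge1/2.
\]
\end{lemma}

\begin{proof}
The constants $C$ below do not depend on $C_1$. Choose $\Gamma=2^l$, $l\ge0$, with $100\Gamma\le G<200\Gamma$. If $\Gamma^2\le\bk$, take $\tau=\delta/\Gamma^2$. Then $\tau G\le200\delta\le1$, so Lemma~\ref{lem:tilt} applies. Otherwise take $\tau=0$. Then $w_\tau=1$, and \eqref{eq:bias} gives $\|g_\tau-\nabla f(x)\|\le2+\sqrt{\bk}\le3\Gamma$. In both cases $\tau\in\mathcal S$, $n\tau\delta\le\bk$, $n\tau^2\Gamma^2\le\bk$, and
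\begin{equation}\label{eq:four}
\|g_\tau-\nabla f(x)\|\le19\Gamma,\qquad \E_{P_\tau}\|z\|^2\le16,\qquad
\E_\gamma w_\tau^4\le e^{C\bk},\qquad b_\tau\ge\frac{C_1n(\bk+\Gamma^2)}{2\Gamma^2}.
\end{equation}
Write $w_i=w_\tau(z_i)$ and $D_i=\nabla F(x+z_i)-g_\tau$. Then $\E w_i=1$ and $\E w_iD_i=0$. By \eqref{eq:bias} and the inequality $\|z\|^\nu\le1+\|z\|$,
\[
\|D_i\|\le\sqrt{\bk}+\|z_i\|+21\Gamma,\qquad H(x+z_i)\le202\Gamma+\|z_i\|.
\]
Consider the four events
\begin{gather*}
\frac1M\sum_iw_i\ge\frac12,\qquad
\Big\|\frac1M\sum_iw_iD_i\Big\|\le\Gamma,\qquad
\frac1M\sum_iw_i\|z_i\|^2\le160,\\
\max_i\,n\tau\,|\hat F_i-F(x+z_i)|\le M^{-1/4}.
\end{gather*}
By the Chebyshev and Cauchy--Schwarz inequalities, each of the first two fails with probability at most $C(1+\bk)e^{C\bk}/M$. By Markov's inequality, the third fails with probability at most $1/10$. By \eqref{eq:var},
\[
\E\big(n\tau|\hat F_i-F(x+z_i)|\big)^2\le\frac{Cn\tau^2(\bk+\Gamma^2)}{M^2}\le\frac{C(1+\bk)^2}{M^2},
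\]
so the fourth fails with probability at most $C(1+\bk)^2M^{-1/2}$. For large $C_1$, all four hold with probability at least $0.6$.

Fix an outcome of Step~1 for which they hold, and let $p_i^*=w_i/\sum_jw_j$. Then $\|\sum_ip_i^*D_i\|\le2\Gamma$ and $\sum_ip_i^*\|z_i\|^2\le320$. Also $|\log(p_i/p_i^*)|\le2M^{-1/4}$, so $|p_i-p_i^*|\le4M^{-1/4}p_i^*\le p_i^*$. For large $C_1$ it follows that
\[
\Big\|\sum_ip_iD_i\Big\|\le2\Gamma+4M^{-1/4}\big(\sqrt{\bk}+\sqrt{320}+21\Gamma\big)\le3\Gamma,
\qquad \sum_ip_i\|z_i\|^2\le640.
\]
The conditional mean of $\hat g_\tau$ is $g_\tau+\sum_ip_iD_i$. By \eqref{eq:var} and \eqref{eq:four}, its mean squared distance from this mean is at most
\[
\frac{Cn}{b_\tau}\Big(\bk+\sum_ip_iH(x+z_i)^2\Big)\le\frac{Cn(\bk+\Gamma^2)}{b_\tau}\le\frac{C\Gamma^2}{C_1}.
\]
So for large $C_1$ this distance is at most $\Gamma$ with conditional probability at least $0.9$. Altogether $\|\hat g_\tau-\nabla f(x)\|\le23\Gamma\le G/2$ with probability at least $1/2$.
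\end{proof}

\begin{theorem}\label{th:upper}
For every $\nu\in(0,1]$ there are $c,C>0$ such that the following holds. Let Assumptions~\ref{as:oracle} and~\ref{as:holder} be satisfied with $n\ge1$, $T\ge1$ and $\delta\le c\delta_*$. Then, for a suitable $K\le CT$, the rescaled process above satisfies
\[
\min_{0\le k<K}\E\|\nabla f(x_k)\|^2\le\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(x_k)\|^2\le\eps^2
\]
and makes at most $CT(n+n\kappa+e^{C\kappa})$ calls. In particular, $N^*\le CT(n+n\kappa+e^{C\kappa})$.
\end{theorem}

\begin{proof}
Rescale so that $L_\nu=1$ and $\eps=101$. Then $\delta_*=101^{1+1/\nu}$, $\bk=\delta_*^2\kappa$ and $\Delta=\delta_*T$. The choice $c=1/(200\delta_*)$ gives $\delta\le1/200$. Since $s^{1+\nu}/(1+\nu)\le(s^2+1)/2$ for $s\ge0$, every vector $h$ satisfies
\[
f(x-h)\le f(x)-\la\nabla f(x),h\ra+\frac{\|h\|^{1+\nu}}{1+\nu}
\le f(x)-\frac12\|\nabla f(x)\|^2+\frac12\|h-\nabla f(x)\|^2+\frac12.
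\]
Let $G_k=\|\nabla f(x_k)\|$. Step~3 ensures that $\tilde f(x_k)-\tilde f(x_{k+1})\ge0$. If $G_k\ge100$, then by Lemma~\ref{lem:est} this difference is at least $\frac38G_k^2-\frac12-2\delta\ge\frac14G_k^2$ with conditional probability at least $1/2$. Hence in all cases
\[
G_k^2\le100^2+8\,\E\big[\tilde f(x_k)-\tilde f(x_{k+1})\mid x_k\big].
\]
We sum over $k$ and use $\tilde f(x_0)-\tilde f(x_K)\le\Delta+2\delta$. With $K=\lceil\Delta+1\rceil$ this gives $\frac1K\sum_{k<K}\E G_k^2\le100^2+8\le\eps^2$. The number of calls follows from \eqref{eq:cost}. To bound $N^*$, output a uniformly chosen iterate among $x_0,\dots,x_{K-1}$.
\end{proof}

The proof uses that $\tilde f$ is a fixed function: the weights in Step~2 must refer to the same $F$ whose gradient is estimated there. For large $\kappa$ we make no claim about an oracle that changes its errors in response to earlier queries.

\section{Lower complexity bounds}\label{sec:lower}

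In this section the constants $c,C$ may depend on $\nu$.

\subsection{A chain on dyadic scales}

Fix an integer $m\ge1$, and put $J=\lfloor\log_2m\rfloor$, $\lambda=2^{1/(1+\nu)}<2$ and $\eta=10^{-3}$. We write
\[
x=(t,y_0,\dots,y_J),\qquad t\in\R,\quad y_j\in\R^{d_j}.
\]
The coordinate $t$ acts as a clock, and the function gains one unit for each unit by which it advances. The block $y_j$ records the progress at resolution $2^j$. A penalty pushes the clock back when it runs ahead of this record. Block $j$ has length scale $\lambda^j$ and value scale $2^j=(\lambda^j)^{1+\nu}$, as the H\"older condition requires.

A \emph{node} is a pair $\alpha=(j,i)$ with $0\le j\le J$ and $i\in\mathbb Z$. It has \emph{level} $j$, \emph{rank} $r(\alpha)=2^ji$ and \emph{age} $t_\alpha=2^{-j}t-i$. Its \emph{parents} $\beta$, written $\beta\to\alpha$, are:
\begin{itemize}
\item $\alpha$ itself and $(j,i+1)$;
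\item $(j-1,2i)$ if $j\ge1$, and $(0,i-1)$ if $j=0$;
\item $(j+1,i/2)$ if $i$ is even and $j<J$.
\end{itemize}
A node is \emph{hidden} if $1\le r(\alpha)\le m$. There are at most $2m$ hidden nodes, and each carries a vector $v_\alpha\in\R^{d_j}$. We call the vectors \emph{good} if
\begin{equation}\label{eq:good}
|\la v_\alpha,v_\beta\ra-\mathbf 1_{\alpha=\beta}|\le1/100\quad\text{for all hidden $\alpha,\beta$ on the same level.}
\end{equation}
Let $\rho(z)=z/\sqrt{1+\|z\|^2}$. The \emph{signal} of $\alpha=(j,i)$ is
\[
a_\alpha(x)=\begin{cases}4,&r(\alpha)\le0,\\
\eta^{-1}\la v_\alpha,\rho(y_j/\lambda^j)\ra,&1\le r(\alpha)\le m,\\
0,&r(\alpha)>m.\end{cases}
\]
Fix non-negative $C^\infty$ functions on $\R$, with compactly supported derivatives, as follows:
\begin{itemize}
\item $\chi$ is non-decreasing, $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$;
\item $\phi$ is non-decreasing, $\phi'=1$ on $[-2/\eta,3]$ and $\phi'=0$ on $[4,\infty)$;
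\item $\omega=1$ on $[0,5]$ and $\omega=0$ outside $(-1,6)$;
\item $\Lambda=1$ on $[1,3]$ and $\Lambda=0$ outside $(0,4)$.
\end{itemize}
Put $B(s)=\int_{s-1}^s\Lambda$ and $V(t)=\int_0^t(2\chi(s-m+1)-1)\,ds$. Thus $B=0$ outside $(0,5)$, $|V'|\le1$, $V'=-1$ for $t\le m$, and $V'=1$ for $t\ge m+1$. The hard function is $f=V(t)+\sum_{j=0}^Jf_j$, where
\begin{equation}\label{eq:hard}
\begin{split}
f_j={}&2^{j+1}\sum_{\alpha=(j,i)}B(t_\alpha)\big(1-\chi(a_\alpha-1)\big)
-\theta\lambda^j\sum_{\alpha=(j,i)}\omega(t_\alpha)\phi(a_\alpha)\sum_{\beta\to\alpha}\chi(a_\beta)\\
&+\theta\lambda^j\Big(\sqrt{1+\|y_j/\lambda^j\|^2}-1\Big).
\end{split}
\end{equation}
For each $t$, each sum over $i$ has at most seven non-zero terms. The $t$-derivative of the second term of $f_j$ is at most $C\theta(\lambda/2)^j$ in modulus. We fix $\theta=\theta(\nu)\in(0,1]$ so small that these bounds sum to at most $1/4$ over all $j\ge0$.

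It is convenient to regard \eqref{eq:hard} also as a function of independent variables $t,y,a$, and $\partial f/\partial a_\alpha$ is meant in this sense. Directly from the definition,
\begin{equation}\label{eq:sign}
\frac{\partial f}{\partial a_\alpha}\le0,\qquad\text{with equality if $a_\alpha\ge4$ or $t_\alpha\notin(-2,12)$.}
\end{equation}
So at any point at most $14$ of these derivatives are non-zero on each level. The signals of level $0$ occur only in $f_0$ and $f_1$. Hence, for an absolute constant $C_0\ge1/\eta$,
\begin{equation}\label{eq:sens}
\eta^{-1}\sum_i\Big|\frac{\partial f}{\partial a_{(0,i)}}\Big|\le C_0.
\end{equation}

\begin{lemma}\label{lem:reg}
If the vectors are good, then $f(0)-\inf f\le Cm$, $\|\nabla f\|\le Cm$ everywhere, and $\nabla f$ is $\nu$-H\"older with a constant $\bar L\ge1$ that depends only on $\nu$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

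\begin{lemma}\label{lem:stat}
If the vectors are good and $\|\nabla f(x)\|\le\theta/10$, then $a_{(0,m)}(x)\ge2$.
\end{lemma}

\begin{proof}
Call a node \emph{current} if $t_\alpha\in[0,5]$. Call it \emph{on} if $a_\alpha\ge2$, and \emph{off} otherwise.

\emph{Step 1: the blocks $y_j$.} We show that
\begin{equation}\label{eq:closure}
\text{if $\alpha$ is current, $r(\alpha)\le m$, and some parent of $\alpha$ is on, then $a_\alpha>3$.}
\end{equation}
Fix a level $j$. With $\alpha$ running over its hidden nodes, put
\[
\rho=\rho(y_j/\lambda^j),\quad S=(1-\|\rho\|^2)^{-1/2},\quad
c_\alpha=-\frac1{\theta\lambda^j\eta}\frac{\partial f}{\partial a_\alpha},\quad
v=\frac1S\sum_\alpha c_\alpha v_\alpha,\quad b=\la v,\rho\ra.
\]
By \eqref{eq:sign} and \eqref{eq:good}, $c_\alpha\ge0$ and $S^2\|v\|^2\ge(\frac1{14}-\frac1{100})(\sum c_\alpha)^2$. Thus $\sum c_\alpha\le5S\|v\|$. Since $c_\alpha=0$ whenever $a_\alpha\ge4$,
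\[
b=\frac\eta S\sum_\alpha c_\alpha a_\alpha\le20\eta\|v\|=\|v\|/50.
\]
The Jacobian of the map $\rho$ at $y_j/\lambda^j$ is $(I-\rho\rho^\top)/S$. Therefore $\theta^{-1}\nabla_{y_j}f=(1+b)\rho-v$, and this vector has norm at most $1/10$. Its inner product with $\rho$ and the triangle inequality give
\[
\|\rho\|^2\le\|\rho\|/10+b(1-\|\rho\|^2),\qquad \|v\|\le1/10+(1+|b|)\|\rho\|.
\]
If $b\le0$, then $\|\rho\|\le1/10$, so $|b|\le\|v\|/10$ and $\|v\|\le0.2+\|v\|/100$. If $b>0$, then $\|v\|\le1.1+\|v\|/50$. In both cases $\|v\|\le2$. Hence $b\le1/25$, $\|\rho\|^2\le0.14$, $S\le2$ and $\sum c_\alpha\le20$.

Now let $\alpha$ be a current hidden node with $a_\alpha\le3$ and a parent that is on. We have $a_\alpha\ge-2/\eta$, so $\phi'(a_\alpha)=1$. All contributions to $c_\alpha$ are non-negative, and the second term of \eqref{eq:hard} alone gives $c_\alpha\ge1/\eta=1000$. This is a contradiction. For $r(\alpha)\le0$ there is nothing to prove, so \eqref{eq:closure} holds.

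\emph{Step 2: the clock.} Let $\sigma_\alpha=\chi(a_\alpha-1)$. Since $B'(s)=\Lambda(s)-\Lambda(s-1)$, summation by parts shows that the first terms of \eqref{eq:hard} have total $t$-derivative
\[
\Pi=2\sum_{j,i}\Lambda(t_{(j,i)})\big(\sigma_{(j,i-1)}-\sigma_{(j,i)}\big).
\]
Only current nodes occur in this sum with a non-zero coefficient. A node that is on has rank at most $m$ and is its own parent. So by \eqref{eq:closure}, a current node has $\sigma_\alpha=1$ if it is on, and it has $\sigma_\alpha=0$ if it is off. Moreover, if $(j,i)$ is on and $(j,i-1)$ is current, then $(j,i-1)$ is on. Thus every term of $\Pi$ is non-negative.

By the choice of $\theta$, we have $|V'(t)+\Pi|\le1/2$. It follows that $t<m+1$ and $\Pi<2$. A current node has rank at most $t$, hence at most $m$. So \eqref{eq:closure} now says that \emph{all parents of a current off node are off}.

\emph{Step 3: every current node is on.} Suppose that level $j$ has a current off node. Following the parents $(j,i+1)$, we see that the node of this level with age in $[0,1)$ is off. If $j\ge1$, its parent on level $j-1$ has age in $[0,2)$, so it is current and off. By induction, level $0$ has a current off node. On level $0$ both neighbours of a node are its parents, so all current nodes of that level are off.

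Let $A_j$ be the largest age of a current off node on level $j$, or $-\infty$ if there is none. We have shown that $A_0\ge4$. On the other hand $A_J<1$, because off nodes have $i\ge1$ and $t<m+1\le2^{J+1}$. For $J=0$ this is already a contradiction. Otherwise let $j<J$ be the largest level with $A_j\ge3$. Its nodes of ages $A_j$ and $A_j-1$ are off, and one of them has an even index. The parent of that node on level $j+1$ is off and has age in $[1,5/2]$. Hence $1\le A_{j+1}<3$. The node of age $A_{j+1}+1$ on level $j+1$ is current, and so it is on. This gives $\Pi\ge2\Lambda(A_{j+1})=2$, a contradiction.

Thus all current nodes are on and $\Pi=0$. Then $|V'(t)|\le1/2$, so $m<t<m+1$. The node $(0,m)$ is therefore current, and so it is on.
\end{proof}

For $1\le s\le m$, let $U_s$ be the set of hidden nodes $\alpha\ne(0,s)$ with $r(\alpha)\ge s$.

\begin{lemma}\label{lem:chain}
Suppose that $a_\alpha\le1$ for $\alpha=(0,s)$ and for all $\alpha\in U_s$. Then the expressions \eqref{eq:hard} do not change when all signals of nodes in $U_s$ are replaced by $0$.
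\end{lemma}

\begin{proof}
Before and after the replacement, $\chi(a_\beta)=\chi(a_\beta-1)=0$ for every node $\beta$ of rank at least $s$. All parents of a node $\alpha\in U_s$ have rank at least $s$, so $\phi(a_\alpha)$ is multiplied by zero.
\end{proof}

\subsection{The number of oracle calls}

The next lemma bounds the chance of finding one hidden vector. Its three parts give the three terms of \eqref{eq:main}. For $\delta>0$, let $q$ be the probability density $q(\xi)=\frac2\delta\cos^2(\pi\xi/\delta)$ on $[-\delta/2,\delta/2]$.

\begin{lemma}\label{lem:phase}
Let $v\sim\mathcal N(0,I_d/d)$ and $0\le\zeta\le1$. Let $z_1,\dots,z_Q$ be random vectors in the unit ball, and put $p=\Prob(\max_l|\la v,z_l\ra|>\zeta)$.
\begin{enumerate}
\item[(a)] If each $z_l$ is a function of $\la v,z_1\ra,\dots,\la v,z_{l-1}\ra$, then $p\,d\zeta^2\le Q$.
\item[(b)] Let $Y_l=h_l(\la v,z_l\ra)+\xi_l$, where the $\xi_l\sim q$ are independent of each other and of $v$. Suppose that $z_l$ and the smooth $C_0$-Lipschitz function $h_l$ are determined by $Y_1,\dots,Y_{l-1}$. Then
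\[
p\Big(\frac{d\zeta^2}2-\log(2Q)\Big)\le\log2+\frac{2\pi^2C_0^2Q}{d\delta^2}.
\]
\item[(c)] If $(z_1,\dots,z_Q)$ is independent of $v$, then $p\le2Qe^{-d\zeta^2/2}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:proofs}.\end{proof}

\begin{theorem}\label{th:lower}
For every $\nu\in(0,1]$ there are $c,C>0$ such that the following holds. Let $T\ge C$, $n\ge C\log^2T$ and $0\le\delta\le\delta_*$. For every randomized method with at most $cT(n+n\kappa+e^{c\kappa})$ calls there is a pair $(f,\tilde f)$, satisfying Assumptions~\ref{as:oracle} and~\ref{as:holder}, for which
\[
\Prob\big(\|\nabla f(\hat x)\|>2\eps\big)\ge1/2.
\]
In particular, $N^*\ge cT(n+n\kappa+e^{c\kappa})$.
\end{theorem}

\begin{proof}
Rescale so that $L_\nu=\bar L$ and $\eps=\theta/20$. Then $\delta_*\le1$ depends only on $\nu$, $\Delta=\delta_*T$ and $n\delta^2=\delta_*^2\kappa$. By Lemma~\ref{lem:reg}, good vectors give a function satisfying Assumption~\ref{as:holder} whenever $1\le m\le m_*$. Here $m_*=\lfloor c'T\rfloor\ge1$ for some $c'=c'(\nu)\le1$.

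\emph{The random instance.} Take $d_j=\lceil n/(4J+4)\rceil$ for $j\ge1$, and give the remaining $d_0\ge n/2$ coordinates to $y_0$. Let $d=\min_jd_j$, so that $d\ge cn/\log T$. Increasing the constant in the hypothesis $n\ge C\log^2T$ makes $d/\log(nT)$ as large as we wish. Draw all $v_\alpha\sim\mathcal N(0,I_{d_j}/d_j)$ independently. By Bernstein's inequality and a union bound, \eqref{eq:good} fails with probability at most $Cm^2e^{-cd}\le1/10$.

We use three oracles, each with its own threshold $\zeta\le\eta$.
\begin{enumerate}
\item[(a)] Let $\tilde f=f$ and $\zeta=\eta$.
\item[(b)] For $\delta>0$, let $\tilde f(x)=f([x])+\xi_{[x]}$ and $\zeta=\eta$. Here $[x]$ is the rounding of $x$ to a cubic grid, and the variables $\xi$ at the grid points are independent with density $q$. By Lemma~\ref{lem:reg} we can fix the grid so that $|f([x])-f(x)|\le\delta/2$ for all good vectors. With this oracle we may assume that the method queries only grid points and never repeats a query.
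\item[(c)] Let $\zeta=\delta/C_0$. Obtain $\tilde f$ from $f$ by replacing with $0$ each inner product $\la v_{(0,i)},\rho(y_0)\ra$ of modulus at most $\zeta$. By \eqref{eq:sens}, $|\tilde f-f|\le\delta$. (Hiding a direction inside a band is the device of \cite{JLGJ}.)
\end{enumerate}
For good vectors, every realization of each oracle satisfies Assumption~\ref{as:oracle}.

\emph{A simulation.} Fix one of the oracles, a method with at most $N$ calls, and its seed. We call its queries and its output \emph{requests}. The simulation keeps a counter $s$, the \emph{phase}, which starts at $1$. Given a request $x$, it tests whether
\begin{equation}\label{eq:test}
|\la v_{(0,s)},\rho(y_0)\ra|>\zeta.
\end{equation}
If so, it increases $s$ by one and tests the same request again. It \emph{halts} if $s$ reaches $m+1$. When \eqref{eq:test} fails, the request is \emph{served in phase $s$}: the answer is computed from the formula for $\tilde f$ with the signals of $U_s$ replaced by $0$.

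Let $\mathcal B$ be the event that some request served in some phase $s$ has $a_\alpha>1$ for some $\alpha\in U_s$. As long as $\alpha\in U_s$, the simulation has not used $v_\alpha$. So the event that the $l$-th request is served while $\alpha\in U_s$, and that request itself on this event, are determined by variables independent of $v_\alpha$. The Gaussian tail bound and a union bound over $l$ and $\alpha$ give
\[
\Prob(\mathcal B)\le2m(N+1)e^{-\eta^2d/2}.
\]
This is at most $1/10$ if $N\le(nT)^3$. If $m=1$, then $U_1$ is empty, and so is $\mathcal B$ for every $N$.

Outside $\mathcal B$, Lemma~\ref{lem:chain} shows that all simulated answers are the true ones. For oracle~(c) we apply the lemma to the modified signals. If in addition the simulation does not halt, then the true output $\hat x$ is served in some phase $s\le m$, and so $a_{(0,m)}(\hat x)\le1$. For good vectors, Lemma~\ref{lem:stat} then gives $\|\nabla f(\hat x)\|>\theta/10=2\eps$.

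\emph{The length of a phase.} Call a phase \emph{short} if it is entered and one of the first $Q$ requests tested in it satisfies \eqref{eq:test}. Condition on all vectors other than $v=v_{(0,s)}$ and on the history up to the moment when phase $s$ is entered. The vector $v$ has not been used, so it keeps its Gaussian law. The noise variables at unanswered grid points also keep their law.

Consider the continuation in which the counter stays at $s$ and every request is served without a test. It produces the same requests as the simulation, up to and including the first that satisfies \eqref{eq:test}. Let $z_l$ be the vector $\rho(y_0)$ of its $l$-th request, and let $z_l=0$ after the method has stopped. For each oracle, these vectors satisfy the hypothesis of the corresponding part of Lemma~\ref{lem:phase} in dimension $d_0$. In case~(b) the Lipschitz bound is \eqref{eq:sens}, and we take $h_l=0$ from the output on. Since $d_0\ge n/2$ is large and $\kappa\le n$, each phase is short with probability at most $1/10$ if $Q$ equals, respectively,
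\[
Q_a=\lfloor c_0n\rfloor,\qquad Q_b=\lfloor c_0n\kappa\rfloor,\qquad Q_c=\lfloor e^{c_0\kappa}/20\rfloor,
\]
where $c_0=c_0(\nu)\in(0,1]$ is small enough. We have $Q_a\ge1$. If $Q_b$ or $Q_c$ is zero, the corresponding term in the theorem is $O(n)$, and we do not use that oracle.

\emph{Counting.} By Markov's inequality, at least $m/2$ phases are short with probability at most $1/5$. If the simulation halts with fewer short phases, it has served more than $mQ/2$ queries. So for $N\le mQ/2$ it halts with probability at most $1/5$.

Suppose that $N\le mQ/2$, and that $N\le(nT)^3$ or $m=1$. Then, with probability at least $3/5$, the vectors are good and $\|\nabla f(\hat x)\|>2\eps$. This holds for every seed. By Fubini's theorem there is one admissible pair $(f,\tilde f)$ on which the randomized method has $\|\nabla f(\hat x)\|>2\eps$ with probability at least $1/2$.

Take $m=m_*$. As $Q_a,Q_b\le n^2$, oracles~(a) and~(b) give the bounds $cTn$ and $cTn\kappa$. If $e^{c_0\kappa}\le T^2$, oracle~(c) gives $cTe^{c_0\kappa}$. If $e^{c_0\kappa}>T^2$, we use oracle~(c) with $m=1$ and obtain $ce^{c_0\kappa}\ge cTe^{c_0\kappa/2}$. The largest of the three bounds is at least a third of their sum.
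\end{proof}

\section{Conclusion}

Theorems~\ref{th:upper} and~\ref{th:lower} describe the cost of finding a stationary point from exact values up to noise of size $c\delta_*$. Table~\ref{tab} compares them with \cite{SDG}. In the range where both theorems apply, the noiseless complexity $\Theta(nT)$ is retained exactly when $\delta=O(\delta_*/\sqrt n)$. The complexity is polynomial in $n$ and $T$ exactly when $\delta=O(\delta_*\sqrt{\log(nT)/n})$.

\begin{table}[h]
\centering
\caption{Number of calls for accuracy $\eps$. Here $L_\nu$ and $\Delta$ are fixed, so $\delta_*\asymp\eps^{1+1/\nu}$ and $T\asymp\eps^{-1-1/\nu}$. The lower bounds assume $T\ge C$ and $n\ge C\log^2T$.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Result & Noise level & Number of calls & $\nu$\\
\midrule
\cite{SDG} & $\delta=O\big(\eps^{\frac{3+\nu}{2\nu}}n^{-\frac{3+7\nu}{4\nu}}\big)$ & $O\big(n^{2+\frac{1-\nu}{2\nu}}\eps^{-2/\nu}\big)$ & $(0,1]$\\
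\cite{SDG} & $\delta=O(\eps^2n^{-5/2})$ & $O(n\eps^{-2})$ & $1$\\
\midrule
This paper & $\delta\le\delta_*/\sqrt n$ & $\Theta(nT)$ & $(0,1]$\\
This paper & $\delta_*/\sqrt n\le\delta\le c\delta_*\sqrt{(\log n)/n}$ & $\Theta(n^2T\delta^2/\delta_*^2)$ & $(0,1]$\\
This paper & $C\delta_*\sqrt{(\log n)/n}\le\delta\le c\delta_*$ & $T\exp\big(\Theta(n\delta^2/\delta_*^2)\big)$ & $(0,1]$\\
\bottomrule
\end{tabular}
\end{table}

Several questions remain. Our constants are large, and the two constants in the exponents of \eqref{eq:main} differ. So the passage from the second regime to the third is located only up to a constant factor in $\delta$. The lower bound does not cover $n\ll\log^2T$. We have also not treated the second criterion of \cite{SDG}, the gradient norm of the smoothed function, which remains meaningful for $\nu=0$.

\begin{thebibliography}{99}
\small
\bibitem{ALPC} Aras, E., Lee, K.-Y., Pananjady, A., Courtade, T.A.: A family of Bayesian Cram\'er--Rao bounds, and consequences for log-concave priors. arXiv:1902.08582 (2019)

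\bibitem{BCCS} Berahas, A.S., Cao, L., Choromanski, K., Scheinberg, K.: A theoretical and empirical comparison of gradient approximations in derivative-free optimization. arXiv:1905.01332 (2019)

\bibitem{CDHS} Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. \textbf{184}, 71--120 (2020)

\bibitem{GL} Gong, X., Li, T.: Zeroth-order sharpness-aware learning with exponential tilting. arXiv:2510.16157 (2025)

\bibitem{GD7} Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689 (2026)

\bibitem{Gross} Gross, L.: Logarithmic Sobolev inequalities. Amer. J. Math. \textbf{97}, 1061--1083 (1975)

\bibitem{JLGJ} Jin, C., Liu, L.T., Ge, R., Jordan, M.I.: On the local minima of the empirical risk. arXiv:1803.09357 (2018)

\bibitem{Loginov} Loginov, T., Dvinskikh, D., Tupitsa, N., Osmanov, O., Dorn, Y., Gasnikov, A.: Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517 (2026)

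\bibitem{NS} Nesterov, Y., Spokoiny, V.: Random gradient-free minimization of convex functions. Found. Comput. Math. \textbf{17}, 527--566 (2017)

\bibitem{PTJ} Peng, Y., Tang, Z., Jia, W.: Lower bounds for smooth nonconvex zeroth-order optimization: the price of determinism under low curvature trace. arXiv:2610.27550 (2026)

\bibitem{Pisier} Pisier, G.: Probabilistic methods in the geometry of Banach spaces. In: Probability and Analysis, Lecture Notes in Math. 1206, pp. 167--241. Springer (1986)

\bibitem{RL} Risteski, A., Li, Y.: Algorithms and matching lower bounds for approximately-convex optimization. Advances in Neural Information Processing Systems \textbf{29} (2016)

\bibitem{Shamir} Shamir, O.: An optimal algorithm for bandit and zero-order convex optimization with two-point feedback. J. Mach. Learn. Res. \textbf{18}(52), 1--11 (2017)

\bibitem{SDG} Shibaev, I., Dvurechensky, P., Gasnikov, A.: Zeroth-order methods for noisy H\"older-gradient functions. arXiv:2006.11857 (2020)

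\bibitem{Tal} Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. \textbf{6}, 587--600 (1996)

\bibitem{TFHO} Tibshirani, R.J., Wu Fung, S., Heaton, H., Osher, S.: Laplace meets Moreau: smooth approximation to infimal convolutions using Laplace's method. arXiv:2406.02003 (2024)

\bibitem{Whitney} Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. \textbf{1}, 514--517 (1935)

\bibitem{XY} Xia, Y., Yuan, X.-T.: On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652 (2026)

\bibitem{Zhang} Zhang, H., Wu, W., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275 (2026)
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas \ref{lem:smooth}, \ref{lem:tilt}, \ref{lem:reg} and \ref{lem:phase}}\label{app:proofs}

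\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The first bound in \eqref{eq:bias} is immediate. The second follows from $\nabla f_\mu(y)=\E\nabla f(y+u)$ and $\E\|u\|^\nu\le1$. For a unit vector $e$,
\[
|\la\nabla F(y)-\nabla f_\mu(y),e\ra|\le n\delta\,\E|\la u,e\ra|\le\delta\sqrt n,
\]
which gives the third.

We have $\|\nabla f(y+u)\|\le H(y)+\|u\|$ and $\E\|u\|^4\le3$. Theorem~\ref{th:pisier} with $\Psi(s)=s^4$ therefore gives $\E|f(y+u)-f_\mu(y)|^4\le CH(y)^4/n^2$. So $X(u)=\tilde f(y+u)-F(y)$ satisfies
\[
(\E X^4)^{1/2}\le C\big(\delta^2+H(y)^2/n\big)=\frac Cn\big(\bk+H(y)^2\big).
\]
This implies the first bound in \eqref{eq:var}. Since $g(y,u)=\frac n2(X(u)-X(-u))u$, the Cauchy--Schwarz inequality gives $\E\|g(y,u)\|^2\le n^2(\E X^4)^{1/2}(\E\|u\|^4)^{1/2}$, and the second bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Write $F(x+z)=\la\nabla f(x),z\ra+R(z)+E(z)$, where $E(z)=F(x+z)-f_\mu(x+z)$. By \eqref{eq:bias}, $|E|\le\delta$ and $\|\nabla R(z)\|\le2+\|z\|$. Let $\gamma'=\mathcal N(\tau\nabla f(x),I_n/n)$. The density $dP_\tau/d\gamma'$ is proportional to $e^{n\tau(R+E)}$. By Jensen's inequality,
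\[
\mathrm{KL}(P_\tau\|\gamma')=n\tau\,\E_{P_\tau}(R+E)-\log\E_{\gamma'}e^{n\tau(R+E)}
\le n\tau\big(2\delta+\E_{P_\tau}R-\E_{\gamma'}R\big).
\]
Let $W=W_2(P_\tau,\gamma')$, which is finite, and let $(z,z')$ be an optimal coupling. We have $(\E\|z'\|^2)^{1/2}\le1+\tau G\le2$, so
\[
\E|R(z)-R(z')|\le\E\big[\|z-z'\|(2+\|z'\|+\|z-z'\|)\big]\le4W+W^2.
\]
Theorem~\ref{th:tal} gives $W^2\le2\tau(2\delta+4W+W^2)$. As $2\tau\le1/2$, we get $W^2\le8\tau\delta+16\tau W$, and hence
\[
W\le16\tau+\sqrt{8\tau\delta}\le2.
\]
In particular $(\E_{P_\tau}\|z\|^2)^{1/2}\le2+W\le4$.

The Lebesgue density of $P_\tau$ is proportional to $\exp(n\tau F(x+z)-n\|z\|^2/2)$. It has Gaussian tails and $\nabla F$ grows at most linearly, so the integral of its gradient is zero. This means that $\tau g_\tau=\E_{P_\tau}z$. Therefore
\[
\|g_\tau-\nabla f(x)\|=\tau^{-1}\|\E z-\E z'\|\le W/\tau\le16+\sqrt{8\delta/\tau}.
\]

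Finally let $h(z)=f_\mu(x+z)$, so that $\|\nabla h(z)\|^2\le2(G+2)^2+2\|z\|^2$. Jensen's inequality in the denominator of $w_\tau$ gives $w_\tau\le\exp(2n\tau\delta+n\tau(h-\E_\gamma h))$. By Theorem~\ref{th:pisier} with $\Psi(s)=e^{4n\tau s}$,
\[
\E_\gamma e^{4n\tau(h-\E_\gamma h)}\le\E_\gamma e^{2\pi^2n\tau^2\|\nabla h\|^2}
\le e^{40n\tau^2(G+2)^2}(1-80\tau^2)^{-n/2}.
\]
Since $80\tau^2\le1/2$, the last factor is at most $e^{80n\tau^2}\le e^{20n\tau^2(G+2)^2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Omitting blocks that do not exist, write
\[
f_j=2^j\Phi_j\big(t/2^j,\ y_{j-1}/\lambda^{j-1},\ y_j/\lambda^j,\ y_{j+1}/\lambda^{j+1}\big).
\]
The first and second derivatives of $\rho$ and of $\sqrt{1+\|z\|^2}$ have operator norms bounded independently of the dimension. Also $\|v_\alpha\|\le2$, $\theta\lambda^j\le2^j$, and \eqref{eq:hard} has locally a bounded number of terms. So the gradient and Hessian of $\Phi_j$ are bounded by $C$, and $\Phi_j\ge-C$ and $\Phi_j(0)\le C$. Together with $V(0)=0$ and $V\ge-m-1$, this gives $f(0)-\inf f\le Cm$.

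Since $2=\lambda^{1+\nu}$, for every direction $\xi=(\xi_t,\xi_0,\dots,\xi_J)$ we have
\[
\|\nabla f_j\|\le C\lambda^{\nu j},\qquad
|\la\nabla^2f_j\,\xi,\xi\ra|\le C\Big(2^{-j}\xi_t^2+\lambda^{(\nu-1)j}\sum_{|l-j|\le1}\|\xi_l\|^2\Big).
\]
The first bound gives $\|\nabla f\|\le Cm$. Now let $h=\|x-x'\|>0$, and let $j_0\ge0$ be the least integer with $\lambda^{j_0}>h$. The levels $j<j_0$ contribute at most $C\sum_{j<j_0}\lambda^{\nu j}\le Ch^\nu$ to $\|\nabla f(x)-\nabla f(x')\|$. Each block occurs in at most three of the Hessian bounds. So the Hessian of $\sum_{j\ge j_0}f_j$ has norm at most
\[
C\big(2^{-j_0}+\lambda^{(\nu-1)j_0}\big)\le C\lambda^{(\nu-1)j_0}\le Ch^{\nu-1},
\]
and these levels also contribute at most $Ch^\nu$. Finally, $V'$ is bounded and Lipschitz, hence $\nu$-H\"older.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Part~(c) is the Gaussian tail bound with a union bound.

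For~(a) we may assume $Q\le d$. Construct orthonormal vectors $e_1,\dots,e_Q$ successively, so that $z_l\in\mathrm{span}(e_1,\dots,e_l)$ and $e_l$ is a function of $\la v,e_1\ra,\dots,\la v,e_{l-1}\ra$. Given these numbers, $\la v,e_l\ra$ has law $\mathcal N(0,1/d)$. Hence $\E\max_l\la v,z_l\ra^2\le\sum_l\E\la v,e_l\ra^2=Q/d$, and Markov's inequality applies.

For~(b) we bound mutual information by Fisher information, following \cite{ALPC}. Given $v$, the vector $Y=(Y_1,\dots,Y_Q)$ has density
\[
\mathcal L(Y,v)=\prod_lq\big(Y_l-h_l(\la v,z_l\ra)\big).
\]
For fixed $Y$, the function $\sqrt{\mathcal L(Y,\cdot)}$ is bounded and Lipschitz, and its gradient vanishes almost everywhere on its zero set. We apply Theorem~\ref{th:lsi} to it and integrate over $Y$:
\[
I(v;Y)\le\frac2d\int\E_v\big\|\nabla_v\sqrt{\mathcal L(Y,v)}\big\|^2\,dY
=\frac1{2d}\,\E\Big\|\sum_l\frac{q'(\xi_l)}{q(\xi_l)}\,h_l'(\la v,z_l\ra)\,z_l\Big\|^2.
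\]
The variable $q'(\xi_l)/q(\xi_l)$ has mean $0$ and variance $4\pi^2/\delta^2$, and it is independent of $(v,\xi_1,\dots,\xi_{l-1})$. So the summands are orthogonal in $L^2$, and $I(v;Y)\le2\pi^2C_0^2Q/(d\delta^2)$.

The vectors $z_l$ are functions of $Y$. Under the product of the marginal laws of $v$ and $Y$, the event in question has probability $p_0\le2Qe^{-d\zeta^2/2}$ by~(c). The data processing inequality for this event gives $I(v;Y)\ge p\log(1/p_0)-\log2$, which proves~(b).
\end{proof}

\subsection{External results}

In the following statements $\gamma=\mathcal N(0,I_d/d)$, for any $d\ge1$.

\begin{theorem}[Maurey and Pisier, see \cite{Pisier}]\label{th:pisier}
Let $h\in L^1(\gamma)$ be continuously differentiable, let $\Psi:\R\to[0,\infty)$ be convex, and let $u,u'\sim\gamma$ be independent. Then
\[
\E\Psi\big(h(u)-\E h(u)\big)\le\E\Psi\Big(\frac\pi2\la\nabla h(u),u'\ra\Big).
\]
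\end{theorem}

\begin{theorem}[Talagrand \cite{Tal}]\label{th:tal}
For every translate $\gamma'$ of $\gamma$ and every probability measure $P$,
\[
W_2(P,\gamma')^2\le\frac2d\,\mathrm{KL}(P\|\gamma'),
\]
where $W_2(P,\gamma')^2$ is the minimum of $\E\|z-z'\|^2$ over all couplings of $z\sim P$ and $z'\sim\gamma'$.
\end{theorem}

\begin{theorem}[Gross \cite{Gross}]\label{th:lsi}
For every Lipschitz function $h$,
\[
\E_\gamma[h^2\log h^2]-\E_\gamma h^2\,\log\E_\gamma h^2\le\frac2d\,\E_\gamma\|\nabla h\|^2.
\]
\end{theorem}

\end{document}
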